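# MULTI-WAY AND MULTI-COMPONENT UNIMODAL REGRESSION: AN APPROXIMATION SCHEME FOR WELL-CONDITIONED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

SUMMARY

Bro and Sidiropoulos showed that the least squares unimodal fit to one vector, with the mode location optimized, can be obtained from two monotone regressions. This paper extends the principle to $F$ coupled components, each a $d$-way array with its own unknown peak, under any quadratic loss of condition number at most $\kappa$. For fixed $F$, $d$, $\kappa$ and $\varepsilon>0$, a deterministic algorithm returns a unimodal non-negative fit whose loss is within a factor $1+\varepsilon$ of the global minimum. It uses a constant number of monotone regressions along each fibre of the data and a constant number of products with the matrix of the loss. The time is therefore linear whenever such a product takes linear time.

The constants are large. They are polynomial in $1/\varepsilon$ for coupled vectors, and for a single array under ordinary least squares. Reductions from clique, triangle detection and $F$-SUM show, under complexity assumptions, that in general neither the factor $1+\varepsilon$ nor the bound on $\kappa$ can be removed.

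KEY WORDS: unimodal least squares regression; monotone regression; umbrella ordering; multi-way arrays; curve resolution; global optimization

## 1. INTRODUCTION

A basic step in curve resolution is to estimate the profiles of $F$ analytes when estimates of their spectra are available. Let the $I\times J$ matrix $\mathbf Y$ hold the measurements and the $I\times F$ matrix $\mathbf X$ the spectra. One then minimizes

$$\|\mathbf Y-\mathbf X\mathbf B^{\mathrm T}\|_{\mathrm F}^2 \tag{1}$$

over matrices $\mathbf B$ whose columns are non-negative and have one peak each. Overlapping spectra couple the columns, so the $F$ peak positions must be chosen together. If the instrument separates along several axes, as in two-dimensional chromatography, each profile becomes an array and each peak position has several coordinates. The problem is convex once all positions are given. The difficulty lies in choosing them.

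For one vector, early methods tried every position [2,3]. Theorem 1 of Bro and Sidiropoulos [1] removed this search: one increasing and one decreasing regression contain all the information needed. Stout [4] obtained the optimal running time $O(J)$. Efficient algorithms are also known for one unimodal function on a tree [5] and for one vector with several monotone sections [6].

Less is known for arrays and for coupled components. Algorithms for two-way tables with known and unknown peak are given in Reference 7. With the peak fixed, fitting an array is isotonic regression on a partial order [8–10], which can be done to high accuracy in almost linear time [11]. Repeating this for every cell takes at least quadratic time. Problem (1) is treated in Reference 1 by updating one column at a time, with no guarantee of global optimality. Later work on related models uses enumeration with multigrid heuristics [12] or mixed-integer programming [13]. We know of no published method for arrays or coupled components that guarantees a factor $1+\varepsilon$ without a search whose size grows with the data.

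We show that a bounded number of monotone regressions per fibre suffices. In the following comparison $F$, $d$ and $\kappa$ are fixed, and products with the loss matrix are assumed to take linear time.

| Model | Convex problems in exhaustive search | Total time here, for a factor $1+\varepsilon$ |
|---|---|---|
| $F$ coupled vectors of length $J$ | $J^F$ | $J(2/\varepsilon)^{O(1)}$ |
| One $d$-way array with $n$ cells, ordinary least squares | $n$ | $O(n\,\varepsilon^{-2d-1}\log(2/\varepsilon))$ |
| $F$ coupled $d$-way arrays, $n$ cells in all | $(n/F)^F$ | $O(n)$ for fixed $\varepsilon$ |

The gain over References 1 and 4 is in scope. For a single vector under ordinary least squares their answer is exact and remains preferable. Our results are worst-case guarantees, and we make no claim about practical speed.

The main new observation is that the two regressions of Reference 1 also bound how far the *fitted vector* moves when the mode is moved. This bound is stable under changes in the data (Lemma 2). An iterative method can therefore be run for all relevant mode locations at once, with only a bounded number of distinct iterates.

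Several other ingredients are borrowed. Birgé [14] used the monotonicity of left and right fitting errors to locate the mode of a density. Regression along rows and columns in turn goes back to Dykstra and Robertson [15]. Lemma 1 is a version of the direction-by-direction arguments in References 16 and 17. The iteration for fixed modes is a gradient method with averaged projections, as studied by Yu [18].

### 1.1. Organization

Background facts are collected below, and Section 2 states the problem. Section 3 develops the algorithm and the main theorem, followed by two special cases. Section 4 gives the hardness results. All proofs are in the Appendix.

Arrays are regarded as vectors and written in bold lower case. Matrices are bold capitals. The Euclidean norm is $\|\cdot\|$, 'dist' is Euclidean distance, and $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^{\mathrm T}\mathbf H\mathbf x$. The time of our algorithms is the number of arithmetic operations and comparisons.

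### 1.2. Background

Let $P$ be the Euclidean projection onto a closed convex set $C$. For every $\mathbf b\in C$,

$$\langle\mathbf x-P\mathbf x,\mathbf b-P\mathbf x\rangle\le0,\qquad \|\mathbf x-\mathbf b\|^2\ge\|\mathbf x-P\mathbf x\|^2+\|P\mathbf x-\mathbf b\|^2. \tag{2}$$

The map $P$ does not increase distances, and $\operatorname{dist}(\mathbf x,C)^2$ is differentiable with gradient $2(\mathbf x-P\mathbf x)$ [19].

For a vector of length $J$, pooling adjacent violators gives each of the following in $O(J)$ time [1,3,4].

(a) The errors of the best non-decreasing fits to all initial segments, and likewise of the best non-increasing fits to all final segments.

(b) The best unimodal fit with a prescribed mode.

Non-negativity is imposed by replacing negative block means by zero. The error is then the sum of squares of the data minus $\sum s\max(\mu,0)^2$, where $s$ and $\mu$ are the size and mean of a block. This total is updated in constant time at each pooling, so the time bounds still hold.

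## 2. DEFINING THE PROBLEM

A fit $\mathbf b$ consists of $F$ components, each an array of size $J_1\times\dots\times J_d$. Put $n=FJ_1\cdots J_d$. A *fibre in direction $k$* is a vector obtained from one component by fixing all indices except the $k$th.

A *mode location* is a tuple $m=(m_{fk})$ with $1\le m_{fk}\le J_k$. Let $C_k(m)$ be the set of fits in which, for every $f$, each fibre of component $f$ in direction $k$ is non-negative, non-decreasing up to position $m_{fk}$ and non-increasing from there on. The unimodal fits with mode location $m$ form the convex cone

$$K(m)=C_1(m)\cap\dots\cap C_d(m).$$

For $d=1$ this is the constraint of Reference 1. For $d=2$ it is the umbrella ordering together with non-negativity.

**Problem 1**

Given $\mathbf y\in\mathbb R^n$, a number $\kappa\ge1$ and a symmetric matrix $\mathbf H$ with eigenvalues in $[1,\kappa]$,

$$\text{minimize }\|\mathbf y-\mathbf b\|_{\mathbf H}^2\quad\text{subject to }\mathbf b\in K(m)\text{ for some }m.$$

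The matrix $\mathbf H$ may couple any two entries and is accessed only through products with vectors. Write $E(m)$ for the minimum over $K(m)$ and $E^*=\min_mE(m)$. The main theorem of Reference 1 concerns $F=d=\kappa=1$.

Let $P_k^m$ be the Euclidean projection onto $C_k(m)$. It acts on each fibre in direction $k$ separately, by (b) above. Put

$$\bar P^m=\frac1d\sum_{k=1}^dP_k^m,\qquad R^m=P_d^m\circ\dots\circ P_1^m .$$

A *pass* consists of a bounded number of computations (a) or (b) on every fibre, together with $O(dn)$ other operations. It takes $O(dn)$ time. One pass repairs a nearly feasible fit.

**Lemma 1**

For every $\mathbf x$ we have $R^m\mathbf x\in K(m)$ and

$$\|\mathbf x-R^m\mathbf x\|\le\sum_{k=1}^d\operatorname{dist}(\mathbf x,C_k(m)).$$

## 3. UNIMODAL REGRESSION WITH SEVERAL UNKNOWN MODE COORDINATES

We first examine what two monotone regressions reveal about one mode coordinate. We then describe an iteration for a fixed mode location, and finally combine the two.

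Fix $\mathbf x$, a component $f$ and a direction $k$, and consider the fibres of that component in that direction. Let $U(j)$ be the total squared error of their best non-negative non-decreasing fits on positions $1,\dots,j$. Let $D(j)$ be the total squared error of their best non-negative non-increasing fits on positions $j,\dots,J_k$. Then $U$ is non-decreasing and $D$ is non-increasing, and two regressions per fibre give all their values. Define the *width* $\omega\ge0$ of an interval $[p,q]$ of positions by

$$\omega(\mathbf x;p,q)^2=U(q)-U(p)+D(p)-D(q). \tag{3}$$

Let $\mathbf u_j$ be the array obtained by giving each of these fibres its best non-negative unimodal fit with mode $j$. Let $e(j)$ be the total squared error of $\mathbf u_j$.

**Lemma 2**

For all positions $j$ and $p\le q$, and all $\mathbf x,\mathbf x'$:

(i) $\max\{U(j),D(j)\}\le e(j)\le U(j)+D(j)$;

(ii) $\|\mathbf u_i-\mathbf u_j\|\le\sqrt2\,\omega(\mathbf x;p,q)$ whenever $i,j\in[p,q]$;

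(iii) $|\omega(\mathbf x;p,q)-\omega(\mathbf x';p,q)|\le\sqrt2\,\|\mathbf x-\mathbf x'\|$.

Squared width is an increment of the monotone function $U-D$. An interval of width $\omega$ can therefore be cut into at most $1+\omega^2/w^2$ intervals of width at most $w$, however many positions it contains. Take maximal intervals from the left: between successive starting points, $U-D$ rises by more than $w^2$.

To obtain a starting region, let $U_{fk}$ and $D_{fk}$ be these functions for $\mathbf x=\mathbf y$, and put

$$L^2=\frac12\max_k\sum_{f=1}^F\min_j\,[U_{fk}(j)+D_{fk}(j)],\qquad \rho^2=2\kappa d^2L^2,\qquad r_0=2\sqrt F\,\kappa d^2L .$$

Let $\mathcal B_0$ be the set of $m$ with $U_{fk}(m_{fk})\le\rho^2$ and $D_{fk}(m_{fk})\le\rho^2$ for all $f,k$. It is a *box*, that is, a product of $Fd$ intervals, which we call its sides.

**Lemma 3**

We have $L^2\le E^*\le\rho^2$. Every optimal mode location lies in $\mathcal B_0$, and $E(m)\le r_0^2$ for all $m\in\mathcal B_0$. Every side of $\mathcal B_0$ has width at most $r_0$ at $\mathbf y$.

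From now on $0<\varepsilon\le1$ and $\delta=\varepsilon/8$. Set $\alpha=1/\kappa$ if $d=1$, and $\alpha=\delta/(\kappa d^2)$ if $d\ge2$. The iteration for a fixed mode location is

$$\Phi_m(\mathbf x)=\mathbf y+(\mathbf I-\alpha\mathbf H)(\bar P^m\mathbf x-\mathbf y). \tag{4}$$

The eigenvalues of $\mathbf I-\alpha\mathbf H$ lie in $[0,1-\alpha]$. Hence $\Phi_m$ is a contraction with ratio $1-\alpha$ and has a unique fixed point $\mathbf x_m$.

**Lemma 4**

We have $\|\mathbf x_m-\mathbf y\|\le\sqrt{E(m)}$. Suppose further that $\mathbf x$ and a mode location $m'$ satisfy $\|P_k^{m'}\mathbf x-P_k^m\mathbf x_m\|\le\xi$ for all $k$. Then $\mathbf b=R^{m'}\bar P^{m'}\mathbf x$ lies in $K(m')$ and

$$\|\mathbf y-\mathbf b\|_{\mathbf H}\le(1+\delta/4)\sqrt{E(m)}+3d\sqrt\kappa\,\xi .$$

The algorithm keeps one iterate for a whole box of mode locations. It splits the box when its members would take noticeably different steps. We call it *ulsrbox*.

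0. Compute $L$ and $\mathcal B_0$. If $L=0$, return $\mathbf y$. Otherwise set $r=r_0$ and start with the single pair $(\mathcal B_0,\mathbf y)$.
1. For every current pair $(\mathcal B,\mathbf x)$, cut each side of $\mathcal B$, as described after Lemma 2, into intervals whose width at $\mathbf x$ is at most $w=\alpha r/\sqrt{8F}$. For each resulting sub-box $\mathcal B'$, choose any $m'\in\mathcal B'$ and form the pair $(\mathcal B',\Phi_{m'}(\mathbf x))$. The new pairs replace the old ones.
2. Replace $r$ by $(1-\alpha/2)r$. If $33d\sqrt{\kappa F}\,r>\delta L$, go to step 1.
3. For every pair $(\mathcal B,\mathbf x)$, choose any $m'\in\mathcal B$ and compute $R^{m'}\bar P^{m'}\mathbf x$. Return the fit with the smallest loss.

All tests can be made on squares, so no square roots are needed.

**Theorem 1**

For every instance of Problem 1 and every $0<\varepsilon\le1$, algorithm *ulsrbox* returns a feasible fit with loss at most $(1+\varepsilon)E^*$. It uses at most $N$ passes and $N$ products with $\mathbf H$, where

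$$\log N=O\!\left(Fd^3\kappa\,\varepsilon^{-1}\log^2(2Fd\kappa/\varepsilon)\right).$$

For $d=1$ one may take $N=(2F\kappa/\varepsilon)^{O(F\kappa\log(2F\kappa))}$. The implied constants are absolute. In particular, $N$ depends neither on $J_1,\dots,J_d$ nor on the data values.

*Proof*

See Appendix.

The guarantee is relative to the optimal *residual* sum of squares. It does not weaken when the signal is much larger than the noise.

### 3.1. The bilinear model and weighted regression

Theorem 1 gives a global guarantee for problem (1), which is called UNIMODAL in Reference 1.

**Corollary 1**

Fix $F$ and $\kappa$, and suppose the eigenvalues of $\mathbf X^{\mathrm T}\mathbf X$ lie in a known interval $[\lambda,\kappa\lambda]$ with $\lambda>0$. Then a matrix $\mathbf B$ with non-negative unimodal columns that minimizes (1) to within a factor $1+\varepsilon$ can be found in time $O(IJ)+J(2/\varepsilon)^{O(1)}$. The same holds if the squared residuals carry positive weights whose largest ratio is bounded by a fixed constant.

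Multiplying a column of $\mathbf B$ by a positive number preserves the constraints. The columns of $\mathbf X$ may therefore be rescaled to reduce $\kappa$.

### 3.2. One array under ordinary least squares

When $F=1$ and $\mathbf H=\mathbf I$, repeated splitting is unnecessary. As in Reference 1, candidate modes can be listed after the first two regressions on each fibre.

Assume $L>0$. Fix a direction $k$ and let $[a,a']$ be the corresponding side of $\mathcal B_0$. Write $\mathbf y_j$ for the slice of $\mathbf y$ whose $k$th index is $j$, and $\mathbf c$ for the mean of $\mathbf y_a,\dots,\mathbf y_{a'}$. Give position $j$ the mass $\|\mathbf y_j-\mathbf c\|^2$, and put $\tau=(\delta L/(2d))^2$.

Mark $a$. Moving to the right, mark $j$ whenever the positions after the last mark, up to and including $j$, have total mass greater than $\tau$. Finally mark $a'$. Let $M_k$ consist of the marks and their immediate neighbours in $[a,a']$.

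**Theorem 2**

Let $F=1$, $\mathbf H=\mathbf I$ and $0<\varepsilon\le1$. If $L=0$, then $\mathbf y$ is feasible. Otherwise the sets $M_k$ are found in $O(dn)$ time, each has at most $54d^4/\delta^2$ elements, and some $m\in M_1\times\dots\times M_d$ satisfies $E(m)\le(1+\delta)^2E^*$. For fixed $d$, a feasible fit with loss at most $(1+\varepsilon)E^*$ can be computed in time

$$O\!\left(n\,\varepsilon^{-2d-1}\log(2/\varepsilon)\right).$$

*Proof*

See Appendix.

## 4. HARD INSTANCES

Three families of examples explain the restrictions in Theorems 1 and 2. Let $v\ge2$, and let $F\ge2$ in parts (i) and (ii).

**Theorem 3**

(i) Deciding whether a graph on $v$ vertices has a clique of size $F$ reduces in polynomial time to solving Problem 1 within a factor $1+1/(50F^2v^2)$, with $F$ components, $d=1$ and $\kappa=2$.

(ii) Given $F$ lists of $v$ integers, the $F$-SUM problem asks for one integer from each list with sum zero. It reduces in polynomial time to solving Problem 1 within a factor 2, with $F$ components, $d=1$ and unrestricted $\kappa$.

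(iii) Deciding whether a graph on $v$ vertices has a triangle reduces in time $v^2\log^{O(1)}v$ to solving Problem 1 exactly for one $3v\times3v\times2$ array with $\mathbf H=\mathbf I$.

In (i) and (ii), $n=F(2v-1)$.

*Proof*

See Appendix.

In the usual bit model, the exponential time hypothesis excludes time $g(F)v^{o(F)}$ for clique, for any computable $g$ [20]. It also excludes time $v^{o(F)}$ for $F$-SUM on integers of $O(F\log v)$ bits [21]. In any model where these lower bounds hold, (i) excludes time $g(F)(n/\varepsilon)^{o(F)}$. For $d=1$ and fixed $\kappa\ge2$, the exponent $O(F\log 2F)$ of $1/\varepsilon$ in Theorem 1 is then optimal up to the logarithm. Likewise, (ii) shows that the bound on $\kappa$ cannot simply be dropped.

By (iii), an exact linear time version of Theorem 2 for $d=3$ would detect triangles in nearly quadratic time, which is not known to be possible. Parts (i) and (ii) use general matrices $\mathbf H$ and make no assertion about the special form (1).

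## 5. CONCLUSIONS

For a fixed number of components and ways, a fixed condition number and a fixed relative accuracy, all mode coordinates can be optimized with a bounded number of monotone regressions per fibre and products with the loss matrix. Two questions remain open here. One is whether the dependence on $\kappa$ can be removed for the bilinear model (1). The other is whether the dependence on $1/\varepsilon$ can be made polynomial when $d\ge2$ and $\mathbf H$ is general.

## APPENDIX

**Proof of Lemma 1**

We first show that the fixed mode projection of a fibre preserves entrywise order. Let $\mathbf x\le\mathbf x'$ have projections $\mathbf u,\mathbf u'$, and let $\mathbf w=\max(\mathbf u-\mathbf u',\mathbf 0)$. The feasible set is closed under entrywise minimum and maximum, so it contains $\mathbf u-\mathbf w$ and $\mathbf u'+\mathbf w$. By (2),

$$\langle\mathbf x-\mathbf u,-\mathbf w\rangle\le0,\qquad\langle\mathbf x'-\mathbf u',\mathbf w\rangle\le0 .$$

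Adding gives $\langle\mathbf x'-\mathbf x,\mathbf w\rangle+\|\mathbf w\|^2\le0$, so $\mathbf w=\mathbf 0$.

For $l\ne k$, membership of $C_l(m)$ consists of non-negativity and of entrywise inequalities between pairs of fibres in direction $k$ of the same component. Hence $P_k^m$ maps $C_l(m)$ into itself, and $R^m\mathbf x\in K(m)$. Finally, for every $\mathbf z$,

$$\|\mathbf x-P_k^m\mathbf z\|\le\|\mathbf x-P_k^m\mathbf x\|+\|\mathbf x-\mathbf z\| .$$

Applying this for $k=1,\dots,d$ in turn gives the bound. ■

**Proof of Lemma 2**

We work within the chosen component. Let $\mathcal U_j$ be the cone of arrays whose fibres satisfy $0\le b_1\le\dots\le b_j$, the other entries being free. Define $\mathcal D_j$ by $b_j\ge\dots\ge b_{J_k}\ge0$. Then $U(j)$ and $D(j)$ are the squared distances to these cones.

(i) The lower bound holds because $\mathbf u_j\in\mathcal U_j\cap\mathcal D_j$. For the upper bound, join the two monotone fits of each fibre, using the larger of their values at $j$. The result is unimodal with mode $j$. Each of its squared residuals occurs in one of the two fits.

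(ii) Width does not increase on passing to a subinterval, so it suffices to treat $i=p<q=j$. Let $\mathbf z$ be the projection onto $\mathcal U_p\cap\mathcal D_q$. The two constraints involve disjoint positions, so its squared error is $U(p)+D(q)$. Both $\mathbf u_p$ and $\mathbf u_q$ lie in this cone. By (2) and (i),

$$\|\mathbf u_p-\mathbf z\|^2\le e(p)-U(p)-D(q)\le D(p)-D(q),$$

$$\|\mathbf u_q-\mathbf z\|^2\le e(q)-U(p)-D(q)\le U(q)-U(p).$$

Hence $\|\mathbf u_p-\mathbf u_q\|^2\le2\omega(\mathbf x;p,q)^2$.

(iii) Let $C\subseteq C'$ be closed convex sets with projections $P,P'$, and put

$$g(\mathbf x)=\operatorname{dist}(\mathbf x,C)^2-\operatorname{dist}(\mathbf x,C')^2 .$$

Its gradient is $2(P'\mathbf x-P\mathbf x)$, and (2) gives $\|P'\mathbf x-P\mathbf x\|^2\le g(\mathbf x)$. For $\eta>0$, the gradient of $\sqrt{g+\eta}$ therefore has norm at most one. Letting $\eta\to0$ shows that $\sqrt g$ is 1-Lipschitz.

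Apply this to $\mathcal U_q\subseteq\mathcal U_p$ and to $\mathcal D_p\subseteq\mathcal D_q$. The width is the Euclidean length of a pair of 1-Lipschitz functions, so it is $\sqrt2$-Lipschitz. ■

**Proof of Lemma 3**

Let $m^*$ be optimal. Since $\|\cdot\|\le\|\cdot\|_{\mathbf H}$, we have $\operatorname{dist}(\mathbf y,C_k(m^*))^2\le E^*$ for each $k$. By Lemma 2(i),

$$\sum_fU_{fk}(m^*_{fk})\le E^*,\qquad\sum_fD_{fk}(m^*_{fk})\le E^*. \tag{5}$$

Thus $L^2\le E^*$. For any $m$, Lemmas 1 and 2(i) give

$$E(m)\le\kappa d^2\max_k\sum_f[U_{fk}(m_{fk})+D_{fk}(m_{fk})]. \tag{6}$$

Choosing each coordinate to minimize its own term gives $E^*\le\rho^2$. Then (5) shows that $m^*\in\mathcal B_0$. For $m\in\mathcal B_0$, (6) gives $E(m)\le2F\kappa d^2\rho^2=r_0^2$. By (3), each side of $\mathcal B_0$ has squared width at most $2\rho^2\le r_0^2$. ■

**Proof of Lemma 4**

Put $\mathbf p_k=P_k^m\mathbf x_m$. Let $\mathbf z$ be their mean and $V=d^{-1}\sum_k\|\mathbf z-\mathbf p_k\|^2$. The fixed point equation reads

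$$\mathbf x_m-\mathbf z=\alpha\mathbf H(\mathbf y-\mathbf z).$$

Let $\mathbf b^*\in K(m)$ attain $E(m)$. By (2), $\langle\mathbf x_m-\mathbf p_k,\mathbf b^*-\mathbf p_k\rangle\le0$. Add and subtract $\mathbf z$ in both arguments and average over $k$. The cross terms vanish, leaving

$$\langle\mathbf x_m-\mathbf z,\mathbf b^*-\mathbf z\rangle+V\le0 .$$

Expanding $\|(\mathbf y-\mathbf z)-(\mathbf b^*-\mathbf z)\|_{\mathbf H}^2$ now gives

$$E(m)\ge\|\mathbf y-\mathbf z\|_{\mathbf H}^2+2V/\alpha . \tag{7}$$

By (4) and (7), $\|\mathbf x_m-\mathbf y\|\le\|\mathbf z-\mathbf y\|\le\sqrt{E(m)}$.

Next put $\mathbf z'=\bar P^{m'}\mathbf x$. Then $\|\mathbf z'-\mathbf z\|\le\xi$ and

$$\operatorname{dist}(\mathbf z',C_k(m'))\le\|\mathbf z'-P_k^{m'}\mathbf x\|\le\|\mathbf z-\mathbf p_k\|+2\xi .$$

By Lemma 1, $\mathbf b\in K(m')$ and $\|\mathbf z-\mathbf b\|\le d\sqrt V+(2d+1)\xi$. Therefore

$$\|\mathbf y-\mathbf b\|_{\mathbf H}\le\|\mathbf y-\mathbf z\|_{\mathbf H}+d\sqrt{\kappa V}+3d\sqrt\kappa\,\xi .$$

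If $d=1$, then $V=0$ and (7) finishes the proof. If $d\ge2$, the Cauchy–Schwarz inequality and (7) bound the sum of the first two terms by

$$\sqrt{1+\alpha\kappa d^2/2}\,\sqrt{E(m)}\le(1+\delta/4)\sqrt{E(m)}.\qquad■$$

**Proof of Theorem 1**

If $L=0$, then $E^*=0$ by Lemma 3, so $\mathbf y$ is feasible. Assume $L>0$. The current boxes always partition $\mathcal B_0$. We claim that initially, and after each update of $r$, every pair $(\mathcal B,\mathbf x)$ satisfies

(A) $\|\mathbf x-\mathbf x_m\|\le r$ for all $m\in\mathcal B$;

(B) every side of $\mathcal B$ has width at most $7r$ at $\mathbf x$.

Initially this follows from Lemmas 3 and 4. Consider a new pair $(\mathcal B',\mathbf x')$ with $\mathbf x'=\Phi_{m'}(\mathbf x)$, and put $r'=(1-\alpha/2)r$. Let $m\in\mathcal B'$. Lemma 2(ii), applied to each component, gives

$$\|P_k^{m'}\mathbf x-P_k^m\mathbf x\|\le\sqrt{2F}\,w=\alpha r/2$$

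for every $k$. Hence

$$\|\mathbf x'-\mathbf x_m\|\le\|\Phi_{m'}(\mathbf x)-\Phi_m(\mathbf x)\|+\|\Phi_m(\mathbf x)-\mathbf x_m\|\le\frac{\alpha r}2+(1-\alpha)r=r',$$

which is (A). It follows that $\|\mathbf x'-\mathbf x\|\le2r$. By Lemma 2(iii), the width at $\mathbf x'$ of each side of $\mathcal B'$ is at most

$$w+2\sqrt2\,r<3.2\,r\le7r',$$

since $r'\ge r/2$. This is (B).

*Accuracy.* In step 3, consider the pair whose box contains an optimal $m^*$. By (A), (B) and Lemma 2(ii),

$$\|P_k^{m'}\mathbf x-P_k^{m^*}\mathbf x_{m^*}\|\le7\sqrt{2F}\,r+r\le11\sqrt F\,r .$$

Lemma 4, the stopping rule and $L\le\sqrt{E^*}$ show that the fit $\mathbf b$ computed for this pair satisfies

$$\|\mathbf y-\mathbf b\|_{\mathbf H}\le(1+5\delta/4)\sqrt{E^*}.$$

Here $(1+5\delta/4)^2\le1+\varepsilon$. All fits compared in step 3 are feasible by Lemma 1.

*Work.* By (B), each side is cut into at most $1+(7r/w)^2\le400F/\alpha^2$ intervals. The number of rounds is at most

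$$T=\left\lceil\frac2\alpha\ln\frac{66F\kappa^{3/2}d^3}{\delta}\right\rceil .$$

At most $2(400F/\alpha^2)^{FdT}$ pairs are therefore created. Each costs a bounded number of passes and products with $\mathbf H$. Substituting the two values of $\alpha$ gives the stated bounds. ■

**Proof of Corollary 1**

Let $\mathbf b_j$ be the $j$th row of $\mathbf B$, written as a column, and let $\boldsymbol\beta_j$ be its unconstrained least squares estimate. With weights $w_{ij}$ on the squared residuals, the loss equals

$$c+\sum_j(\mathbf b_j-\boldsymbol\beta_j)^{\mathrm T}\mathbf G_j(\mathbf b_j-\boldsymbol\beta_j),\qquad\mathbf G_j=\mathbf X^{\mathrm T}\operatorname{diag}(w_{1j},\dots,w_{Ij})\mathbf X,$$

where $c\ge0$. For fixed $F$ these quantities are computed in $O(IJ)$ time. The eigenvalues of $\mathbf G_j$ lie in $[\lambda w_{\min},\kappa\lambda w_{\max}]$.

After scaling, this is Problem 1 with $d=1$ and a block diagonal $\mathbf H$ of bounded condition number. A product with $\mathbf H$ takes $O(J)$ time. Theorem 1 applies, and adding $c\ge0$ preserves the factor $1+\varepsilon$. ■

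**Proof of Theorem 2**

The case $L=0$ follows from Lemma 3. Otherwise the construction of the sets $M_k$ takes one pass.

*Number of candidates.* Let $\mathbf x$ be a vector with mean zero, and let $\mathbf u$ be its best non-decreasing fit without a sign constraint. Then $\mathbf u$ has mean zero and $\langle\mathbf x,\mathbf u\rangle=\|\mathbf u\|^2$. For any non-increasing $\mathbf w$, Chebyshev's sum inequality gives $\langle\mathbf w,\mathbf u\rangle\le0$. Hence $\|\mathbf u\|^2\le\langle\mathbf x-\mathbf w,\mathbf u\rangle$, so $\|\mathbf u\|\le\|\mathbf x-\mathbf w\|$ and

$$\|\mathbf x\|^2=\|\mathbf x-\mathbf u\|^2+\|\mathbf u\|^2\le\|\mathbf x-\mathbf u\|^2+\|\mathbf x-\mathbf w\|^2 .$$

Apply this to each fibre, restricted to $[a,a']$ and centred. Restricting the range and dropping the sign constraint can only reduce the monotone errors. The total mass is therefore at most $U(a')+D(a)\le2\rho^2$. There are at most $2\rho^2/\tau+2$ marks, so

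$$|M_k|\le48d^4/\delta^2+6\le54d^4/\delta^2 .$$

*Moving a mode coordinate.* Let $\mathbf b\in K(m)$, where $m_k$ lies strictly between consecutive marks $s<s'$. Obtain $\mathbf y'$ from $\mathbf y$ by replacing every slice strictly between these marks by $\mathbf c$. By construction, $\|\mathbf y-\mathbf y'\|\le\sqrt\tau$. Choose $i$ with $s<i<s'$ to minimize $\|\mathbf b_i-\mathbf c\|$.

If $i\le m_k$, put the slice $\mathbf b_{m_k}$ at position $s'-1$ and copies of $\mathbf b_i$ at all other positions strictly between the marks. Since $\mathbf b_s\le\mathbf b_i\le\mathbf b_{m_k}\ge\mathbf b_{s'}$, the new array $\mathbf b'$ has mode $s'-1$ in direction $k$. If $i>m_k$, the mirror construction gives mode $s+1$.

Every slice of $\mathbf b'$ is a slice of $\mathbf b$, so the constraints in the other directions still hold. The choice of $i$ gives $\|\mathbf y'-\mathbf b'\|\le\|\mathbf y'-\mathbf b\|$. Therefore

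$$\|\mathbf y-\mathbf b'\|\le\|\mathbf y-\mathbf b\|+2\sqrt\tau .$$

Start from an optimal fit, whose mode location lies in $\mathcal B_0$, and do this in each direction where the mode is not already marked. We reach $m\in M_1\times\dots\times M_d$ with

$$\sqrt{E(m)}\le\sqrt{E^*}+2d\sqrt\tau\le(1+\delta)\sqrt{E^*}.$$

*Computing the fit.* For each candidate $m$, start from $\mathbf y$ and apply $\Phi_m$ a total of $\lceil\alpha^{-1}\ln(3d/\delta)\rceil$ times. The result $\mathbf x$ satisfies $\|\mathbf x-\mathbf x_m\|\le\delta\sqrt{E(m)}/(3d)$. Lemma 4 with $m'=m$ gives a feasible fit with loss at most $(1+5\delta/4)^2E(m)$. The best of these fits has loss at most

$$(1+5\delta/4)^2(1+\delta)^2E^*\le\exp(9\varepsilon/16)\,E^*\le(1+\varepsilon)E^* .$$

For fixed $d$ there are $O(\varepsilon^{-2d})$ candidates, each requiring $O(\varepsilon^{-1}\log(2/\varepsilon))$ passes. ■

**Proof of Theorem 3**

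Call two cells adjacent if they are consecutive in a fibre. Let $\mathbf e_u$ be the array equal to one at cell $u$ and zero elsewhere.

**Claim 1**

Suppose an array $\mathbf g$ has values $h_u\in(0,h]$ at certain cells $u$, called spikes, and the value $-2h$ elsewhere. Suppose no two spikes are adjacent and no cell is adjacent to more than two spikes. Put $h_u=0$ if $u$ is not a spike. Then every non-negative unimodal $\mathbf b$ with mode $u$ satisfies

$$\|\mathbf g-\mathbf b\|^2\ge\|\mathbf g\|^2-h_u^2+\|\mathbf b-h_u\mathbf e_u\|^2,$$

with equality for $\mathbf b=h_u\mathbf e_u$.

*Proof*

Each spike other than $u$ has a neighbour one step nearer to $u$, at which $\mathbf b$ is at least as large. Each such neighbour is used at most twice. Hence $\langle\mathbf g,\mathbf b\rangle\le h_ub_u$, and the claim follows on expanding the square. ■

*Part (i).* Let each component of $\mathbf g$ be $(1,-2,1,\dots,-2,1)$, of length $2v-1$. Position $2i-1$ represents vertex $i$. Let $\mathbf W$ be the symmetric 0–1 matrix joining two such positions when they lie in different components and their vertices are equal or non-adjacent. Put $\eta=1/(3Fv)$ and

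$$Q(\mathbf b)=\|\mathbf g-\mathbf b\|^2+\eta\,\mathbf b^{\mathrm T}\mathbf W\mathbf b,\qquad Q_0=\|\mathbf g\|^2-F .$$

A clique gives a feasible $\mathbf b$ with $Q(\mathbf b)=Q_0$. Conversely, let $\mathbf b$ be feasible with $Q(\mathbf b)<Q_0+\eta/2$. Since $\mathbf b^{\mathrm T}\mathbf W\mathbf b\ge0$, Claim 1 shows that every mode is a spike with fitted value above $1/2$. Two modes joined by $\mathbf W$ would contribute more than $\eta/2$ to the second term, while the first term is at least $Q_0$. So the modes form a clique.

The matrix $\mathbf H_0=\mathbf I+\eta\mathbf W$ has eigenvalues in $[2/3,4/3]$. Take $\mathbf H=\frac32\mathbf H_0$ and $\mathbf y=\mathbf H_0^{-1}\mathbf g$. Then $Q(\mathbf b)$ differs from $\|\mathbf y-\mathbf b\|_{\mathbf H_0}^2$ by a constant. Taking $\mathbf b=\mathbf 0$ bounds the constrained minimum of the latter by $\frac32\|\mathbf g\|^2\le7.5Fv$. The stated approximation therefore minimizes $Q$ to within $0.15/(Fv)<\eta/2$, which decides the question.

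*Part (ii).* Let the integers be $a_{fi}$, with $|a_{fi}|\le A$ and $A\ge1$. Put $\eta=1/(4FvA)$. For components of length $2v-1$, consider

$$\|\mathbf b\|^2+\frac{2F}{\eta^2}\left[\sum_{f}\sum_{j\text{ even}}b_{fj}^2+\sum_f\Big(\sum_ib_{f,2i-1}-1\Big)^2+\Big(\sum_{f,i}a_{fi}b_{f,2i-1}\Big)^2\right].$$

This equals $\|\mathbf y-\mathbf b\|_{\mathbf H}^2+c$, where $c\ge0$, the eigenvalues of $\mathbf H$ are at least one, and $\mathbf y$ and $\mathbf H$ are computable in polynomial time. A selection with sum zero gives the value $F$. In that case a factor 2 solution has value at most $2F$.

Conversely, let a feasible $\mathbf b$ have value at most $2F$. Then each quantity squared inside the bracket has absolute value at most $\eta$. By unimodality, every odd entry other than a mode is at most $\eta$. The mode of component $f$ must therefore be an odd position $2i_f-1$, with value within $v\eta$ of one. Hence

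$$\Big|\sum_fa_{fi_f}\Big|\le\eta+2FvA\eta<1,$$

and this integer is zero.

*Part (iii).* Let $(a_{ik})$ be the adjacency matrix, and put $a_{0k}=0$. Call the cells $(v+2i,v+2j)$, $1\le i,j\le v$, *targets*. Define a $3v\times3v$ array $\mathbf z$ by

$$z_{kk}=6v,\qquad z_{v+2i,k}=z_{k,v+2i}=a_{ik}-a_{i-1,k}\qquad(1\le i,k\le v),$$

with zeros elsewhere. The first layer of the data has entries $z_{pq}+\Lambda\min(p,q,v+1)$, where $\Lambda$ is chosen below.

Fix the target indexed by $(i,j)$ as mode. For $k\le v$, the cells with $\min(p,q)=k$ form a path. Its middle part runs from $(v+2i,k)$ through $(k,k)$ to $(k,v+2j)$. It has

$$s_k=2(v+i+j-k)+1$$

cells, and $5\le s_k<6v$. Fit each middle part, each of the two remaining tails of each path, and the square $p,q>v$ separately. In doing so, subtract the constant offset and ignore non-negativity. This gives a lower bound on the error of the layer.

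On a middle part the best fit is the constant

$$\mu_k=(6v+a_{ik}+a_{jk})/s_k\in[1,6v].$$

Indeed, a feasible $\mathbf b$ is smallest at the corner $(k,k)$, and $z_u\le1\le\mu_k$ at every other cell. Thus

$$\sum_u(\mu_k-z_u)(b_u-\mu_k)=\sum_u(\mu_k-z_u)(b_u-b_{kk})\ge0,$$

which is the optimality condition. The tails receive non-increasing fits with values in $[-1,1]$, and the square is fitted exactly. If $\Lambda\ge6v+1$, these fits with their offsets satisfy all the omitted constraints, so the lower bound is attained.

The error of the first layer is therefore $\|\mathbf z\|^2-G_{ij}-S_{ij}$, where

$$G_{ij}=t_i+t_j+\sum_k\frac{36v^2+(12v+1)(a_{ik}+a_{jk})}{s_k},\qquad S_{ij}=\sum_k\frac{2a_{ik}a_{jk}}{s_k}.$$

Here $t_i$ is the sum over $k$ of the squared norm of the fit to the tail of column $k$ beyond row $v+2i$. Note that $0\le G_{ij}\le\|\mathbf z\|^2$ and $S_{ij}<v$. Also $S_{ij}\ge1/(3v)$ if $i$ and $j$ have a common neighbour, and $S_{ij}=0$ otherwise.

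All $t_i$ are obtained from one monotone regression per column. Since $s_k$ depends only on $i+j-k$, the remaining sums in $G_{ij}$ are obtained from $O(v)$ convolutions of length $O(v)$. In time $v^2\log^{O(1)}v$ we can thus find positive numbers $h_{ij}$ of $O(\log v)$ bits with

$$\big|h_{ij}^2-(2\|\mathbf z\|^2-G_{ij}+va_{ij})\big|\le1/(10v).$$

Let $h=\max h_{ij}$. The second layer $\mathbf g$ has spikes $h_{ij}$ at the targets and the value $-2h$ elsewhere. Take $\Lambda=6v+1+h$.

The two layers of a feasible fit share their first two mode coordinates. If these are not a target, the error is at least $\|\mathbf g\|^2$ by Claim 1. At a target, the separately optimal fits of the two layers are jointly feasible, because the first lies above the second. Their total error is

$$\|\mathbf z\|^2-G_{ij}-S_{ij}+\|\mathbf g\|^2-h_{ij}^2<\|\mathbf g\|^2 .$$

Hence $\|\mathbf g\|^2-\|\mathbf z\|^2-E^*$ is within $1/(10v)$ of $\max_{i,j}(S_{ij}+va_{ij})$. This maximum is at least $v+1/(3v)$ if the graph has a triangle, and at most $v$ otherwise. ■
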